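# A Short Proof of the Burer–Monteiro Theorem on Local Minima in Low-Rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Monteiro classified the local minima of a semidefinite program with $m$ equality constraints and a rank bound $r$ satisfying $(r+1)(r+2)/2>m+1$: each lies in the relative interior of a face of constant cost, and is globally optimal if that face is a single point. We give a short elementary proof of this theorem, with no assumption of boundedness, regularity or genericity. The proof takes a nearby better point of least rank and lowers its rank once, holding fixed a linear function that exposes the local minimum. We also derive their two convergence theorems for a perturbed augmented Lagrangian method from a single inequality. As in the original, that part assumes a solvable, strictly feasible program, a slightly larger $r$, a vanishing perturbation, and bounded, asymptotically feasible iterates that locally minimize the subproblems.

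**Key words.** Semidefinite programming – Low-rank matrices – Local minima – Exposed faces – Augmented Lagrangian

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{trace}(XY)$ and Frobenius norm $\|\cdot\|$. Given $C\in\mathcal S^n$, a linear map $\mathcal A:\mathcal S^n\to\Re^m$ and $b\in\Re^m$, consider the primal-dual pair

$$
\begin{array}{ll}
\text{SDP}\quad & \min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\\[2pt]
\text{DSDP}\quad & \max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.
\end{array}
$$

We write $\mathcal F$ for the feasible set of SDP. The low-rank approach of Burer and Monteiro [3] works with the restriction

$$
\text{LRSDP}_r\qquad \min\{C\bullet X:\ X\in\mathcal F,\ \operatorname{rank}(X)\le r\}
$$

through the substitution $X=RR^T$, $R\in\Re^{n\times r}$. Let $r_\ell$ be the largest integer $q$ with $q(q+1)/2\le\ell$. Barvinok [1] and Pataki [10] showed that a solvable SDP has an optimal solution of rank at most $r_m$.

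Since LRSDP$_r$ is nonconvex, its local minima are also of concern. The central result of [4], Theorem 3.4 there, states that for $r\ge r_{m+1}$ every local minimum is relatively interior to a face of $\mathcal F$ of constant cost, and is optimal if that face is a point. Its proof passes through the extreme points of constant-cost slices of $\mathcal F$. It reduces the ranks of an entire sequence of matrices in several rounds, and in each round uses a companion sequence to show that the limit has not moved.

Later work has approached the question in two ways. Zhou and Low [13] show, for compact feasible sets and the same rank bound, that a non-global local minimum is joined by a path of constant cost to a point that is not a local minimum. They use a Lyapunov-like function, an equicontinuous family of rank-reducing paths and the Arzelà–Ascoli theorem. Boumal, Voroninski and Bandeira [2] and Cifuentes [5] instead study second-order critical points of the factorized problem. Their results apply to local minima only under a regularity condition that supplies multipliers, and the theorem of [4] has no such condition.

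The difficulty in the theorem is that rank reduction can carry a matrix far from the local minimum. We prevent this by changing one equation. Instead of preserving the cost, we preserve a linear function that exposes the local minimum, and we control the cost by the sign of the direction. The matrix then cannot leave a small ball, so a single step applied to a point of least rank finishes the proof. No sequences, families of paths or multipliers are needed.

The theorems below are those of [4]; our contribution is the proofs, whose ingredients are classical. The rank-reduction step comes from [1, 10], and Zhou and Low [13] also use the sign of the direction, to control their Lyapunov-like function. Faces of $\mathcal F$ are known to be exposed [11], and slicing near a vertex by a level set of an exposing function is the vertex figure construction for polytopes [14]. We have not found these combined elsewhere to prove the classification.

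In Section 2, we prove the classification. In Section 3, we prove the convergence results of [4], Theorems 5.3 and 5.4 there. The two sections are independent, and neither uses any result of [4].

## 2. Classification of Local Minima

Both sections rely on the following dimension count.

$(\ast)$ *If $q>r_\ell$, then any $\ell$ homogeneous linear equations in $\Delta\in\mathcal S^q$ have a nonzero solution. The solution can be chosen so that one further given linear function of $\Delta$ is nonpositive.*

Indeed, $\dim\mathcal S^q=q(q+1)/2>\ell$, and $\Delta$ may be replaced by $-\Delta$.

We begin with the standard description of the face that has a given point in its relative interior. Recall that a point of a convex set is relatively interior if and only if every segment in the set ending at that point can be prolonged beyond it within the set [12, Theorem 6.4].

**Lemma 2.1.** *Let $\bar X\in\mathcal F$, let $P$ be the orthogonal projector onto the null space of $\bar X$, and put*

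$$\bar F:=\{X\in\mathcal F:\ P\bullet X=0\}.$$

*Then $P\bullet X\ge0$ on $\mathcal F$, and $\bar F$ is a face of $\mathcal F$ containing $\bar X$. Each $X\in\bar F$ satisfies $\operatorname{rank}(X)\le\operatorname{rank}(\bar X)$, and $\bar X+t(X-\bar X)\in\bar F$ for all small $|t|$. In particular, $\bar X\in\operatorname{ri}\bar F$.*

*Proof.* If $X=RR^T$, then $P\bullet X=\|PR\|^2\ge0$, with equality exactly when $\operatorname{Range}(X)\subseteq\operatorname{Range}(\bar X)$. Thus $\bar F$ contains $\bar X$, obeys the rank bound, and is a face because it is the set of minimizers of a linear function on $\mathcal F$. For $X\in\bar F$, both $X$ and $\bar X$ vanish on the null space of $\bar X$, and $\bar X$ is positive definite on its range. Hence $\bar X+t(X-\bar X)\succeq0$ for small $|t|$, and this matrix satisfies the equations defining $\bar F$. □

We can now prove the main theorem. No assumption is made on $C$, $\mathcal A$ or $b$.

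**Theorem 2.2** ([4, Theorem 3.4]). *Let $r\ge r_{m+1}$ and let $\bar X$ be a local minimum of LRSDP$_r$. Then $\bar X$ lies in the relative interior of a face $\bar F$ of $\mathcal F$ on which the cost is constant. If $\bar F$ has dimension zero, then $\bar X$ is an optimal extreme point of SDP.*

*Proof.* Take $P$ and $\bar F$ from Lemma 2.1. For $X\in\bar F$ and small $t$ of either sign, $\bar X+t(X-\bar X)$ is feasible for LRSDP$_r$. Local minimality therefore gives $C\bullet X=C\bullet\bar X$, which proves the first assertion.

Now let $\bar F=\{\bar X\}$, so that $\bar X$ is an extreme point. Choose $\delta>0$ such that $\bar X$ is optimal for LRSDP$_r$ within distance $\delta$. The function $P\bullet X$ is positive on $\mathcal F\setminus\{\bar X\}$, so by compactness there is an $\varepsilon>0$ with

$$P\bullet X\ge\varepsilon\quad\text{for all }X\in\mathcal F\text{ with }\|X-\bar X\|=\delta. \tag{1}$$

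Suppose that $\bar X$ is not optimal for SDP. Moving slightly from $\bar X$ toward a better point of $\mathcal F$ shows that

$$\mathcal G:=\{X\in\mathcal F:\ \|X-\bar X\|<\delta,\ \ P\bullet X<\varepsilon,\ \ C\bullet X<C\bullet\bar X\}$$

is nonempty. Take $X\in\mathcal G$ of least rank $q$, and write $X=RR^T$ with $R\in\Re^{n\times q}$. The choice of $\delta$ forces $q>r\ge r_{m+1}$. By $(\ast)$, some nonzero $\Delta\in\mathcal S^q$ satisfies

$$\mathcal A(R\Delta R^T)=0,\qquad P\bullet R\Delta R^T=0,\qquad C\bullet R\Delta R^T\le0.$$

Consider $X(t):=R(I+t\Delta)R^T$ on the interval $T:=\{t\ge0: I+t\Delta\succeq0\}$. These matrices lie in $\mathcal F$, cost no more than $X$, and have $P\bullet X(t)=P\bullet X<\varepsilon$. By (1), they never reach distance $\delta$ from $\bar X$, so they all lie in $\mathcal G$.

Since $R$ has full column rank, $R\Delta R^T\neq0$. As $\mathcal G$ is bounded, so is $T$. At the right endpoint of $T$, the matrix $I+t\Delta$ is singular, so $X(t)\in\mathcal G$ has rank less than $q$. This contradicts the choice of $X$. □

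As noted in [4], the bound $r_{m+1}$ cannot be replaced by $r_m$. For an example with any $r\ge1$, take $n=r+1$ and $C=\operatorname{diag}(1,-1,0,\dots,0)$. Let $m=n(n+1)/2-1$ equations describe the line $\{I+tC: t\in\Re\}$, so that $r=r_m$. Then $\mathcal F$ is the segment $|t|\le1$, and only its endpoints have rank at most $r$. The extreme point $I+C$ is thus a local minimum of LRSDP$_r$, although it maximizes the cost over $\mathcal F$.

The exception for faces of positive dimension is also needed, even for maximum cut relaxations [9]. For such faces, Theorem 2.2 gives the conclusion in the form of Zhou and Low [13], with a straight path and without compactness.

**Corollary 2.3.** *Let $r\ge r_{m+1}$ and let $\bar X$ be a local minimum of LRSDP$_r$ that is not optimal for SDP. Then a segment of constant cost, feasible for LRSDP$_r$, joins $\bar X$ to a point that is not a local minimum.*

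*Proof.* The face $\bar F$ is nonempty, closed and convex and contains no line, so it has an extreme point $\tilde X$ [12, Corollary 18.5.3]. The segment from $\bar X$ to $\tilde X$ lies in $\bar F$, so it has constant cost and rank at most $r$. Thus $\tilde X$ is a non-optimal extreme point of $\mathcal F$, and by Theorem 2.2 it is not a local minimum. □

## 3. Convergence of the Perturbed Augmented Lagrangian Algorithm

Throughout this section we assume, as in [4], that SDP has a positive definite feasible point and an optimal solution $X^*$. Given $y^k\in\Re^m$, $\sigma_k>0$ and $\mu_k>0$ with $\mu_k\to0$, define

$$
\begin{aligned}
g_k(X)&:=C\bullet X+(y^k)^T\mathcal A(X)+\frac{\sigma_k}{2}\|\mathcal A(X)-b\|^2,\\
f_k(R)&:=g_k(RR^T)+\mu_k\det(R^TR),\qquad R\in\Re^{n\times r}.
\end{aligned}
$$

We assume that the iterates $R^k$ satisfy one of the following, which are the settings of Theorems 5.3 and 5.4 of [4], respectively.

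* **(A)** $r>r_{m+1}$, each $R^k$ is a local minimum of $f_k$ on $\Re^{n\times r}$, and $\{R^k\}$ is bounded.
* **(B)** $r>r_{m+2}$, and each $R^k$ is a local minimum of $f_k$ on the ball $\{R:\|R\|^2\le M\}$, where $M>I\bullet X^*$ is fixed.

In case (A), fix any $M$ greater than both $I\bullet X^*$ and $\sup_k\|R^k\|^2$. Then in both cases $R^k$ is a local minimum on the ball. Put

$$X^k:=R^k(R^k)^T,\qquad K:=\{Y\succeq0:\ I\bullet Y\le M\},$$

$$S^k:=\nabla g_k(X^k)=C+\mathcal A^*\big(y^k+\sigma_k(\mathcal A(X^k)-b)\big). \tag{2}$$

The first lemma is Lemma 5.2 of [4], together with its variant for case (B). We keep the perturbation used there but again trade the cost equation for another one, which removes the need to differentiate the determinant. A related use of the concavity of $\det^{1/r}$ is suggested in [4].

**Lemma 3.1.** *In both cases, $\operatorname{rank}(R^k)<r$ for all $k$.*

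*Proof.* Suppose that $R:=R^k$ has rank $r$. By $(\ast)$, some nonzero $\Delta\in\mathcal S^r$ satisfies

$$\mathcal A(R\Delta R^T)=0,\qquad I\bullet\Delta=0,\qquad C\bullet R\Delta R^T\le0,$$

and in case (B) also $I\bullet R\Delta R^T=0$. For small $t>0$, let $R_t:=R(I+t\Delta)^{1/2}$. Then $R_t\to R$ as $t\to0$, we have $g_k(R_tR_t^T)\le g_k(RR^T)$, and in case (B) also $\|R_t\|=\|R\|$.

The eigenvalues of $I+t\Delta$ are positive, have mean one, and are not all equal. The arithmetic-geometric mean inequality gives

$$\det(R_t^TR_t)=\det(R^TR)\det(I+t\Delta)<\det(R^TR).$$

Hence $f_k(R_t)<f_k(R)$, contradicting local minimality. □

The next lemma takes the place of the first- and second-order conditions in Section 4 of [4], including the multiplier for the ball. It bounds the Frank–Wolfe gap [6] of $g_k$ over $K$. Perturbing along a null vector of $R$ is familiar from [3, 4, 7], and Frank–Wolfe steps are combined with factorized augmented Lagrangian subproblems in [8].

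**Lemma 3.2.** *In both cases, for all $k$,*

$$S^k\bullet(Y-X^k)\ge-\mu_kM^r\qquad\text{for all }Y\in K. \tag{3}$$

*Proof.* By the spectral theorem, $K$ is the convex hull of the matrices $hh^T$ with $\|h\|^2\le M$, so we may assume that $Y=hh^T$ is one of them. Lemma 3.1 provides a unit vector $z$ with $R^kz=0$. For $0<t<1$, set

$$R_t:=\sqrt{1-t}\,R^k+\sqrt t\,hz^T.$$

Then $R_tR_t^T=X^k+t(Y-X^k)\in K$, so $\|R_t\|^2\le M$. Every eigenvalue of $R_t^TR_t$ is therefore at most $M$, and the smallest is at most $\|R_tz\|^2\le tM$. Thus $\det(R_t^TR_t)\le tM^r$. For small $t$, local minimality gives

$$0\le f_k(R_t)-f_k(R^k)\le g_k\big(X^k+t(Y-X^k)\big)-g_k(X^k)+t\mu_kM^r.$$

Divide by $t$ and let $t\to0$. □

**Theorem 3.3** ([4, Theorems 5.3 and 5.4]). *Suppose that SDP has a positive definite feasible point and an optimal solution $X^*$, that $\mu_k\to0$, and that (A) or (B) holds.*

*(i) If $\mathcal A(X^k)\to b$, then every accumulation point of $\{X^k\}$ is optimal for SDP. Moreover, $\{S^k\}$ is bounded and each of its accumulation points is an optimal slack for DSDP.*

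*(ii) If $\sigma_k\to\infty$ and both $\{y^k\}$ and $\{S^k\}$ are bounded, then $\mathcal A(X^k)\to b$.*

*Proof.* (i) Moving a positive definite feasible point toward $X^*$, we obtain $\hat X\in\mathcal F$ with $\hat X\succ0$ and $I\bullet\hat X<M$. Then $K$ contains a closed ball of some radius $2\rho>0$ about $\hat X$.

Since $b\in\operatorname{Im}\mathcal A$, the equation $\mathcal A(E)=\mathcal A(X^k)-b$ is solvable, and its least-norm solution $E^k$ tends to zero. The matrix $D^k:=\hat X+E^k-X^k$ lies in the kernel of $\mathcal A$, so (2) gives $S^k\bullet D^k=C\bullet D^k$. Once $\|E^k\|\le\rho$, we may apply (3) to $Y=\hat X+E^k-\rho U$ for any $U\in\mathcal S^n$ with $\|U\|\le1$. Maximizing over $U$ yields

$$\rho\|S^k\|\le C\bullet D^k+\mu_kM^r.$$

The right side is bounded, and hence so is $\{S^k\}$.

Both $\{X^k\}$ and $\{S^k\}$ are now bounded, so it suffices to consider an accumulation point $(\bar X,\bar S)$ of the pairs $(X^k,S^k)$. We have $\bar X\in\mathcal F\cap K$ and $\bar S=C-\mathcal A^*(\bar y)$ for some $\bar y$. By (3), $\bar X$ minimizes $\bar S\bullet Y$ over $K$. Therefore

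$$0\le\bar S\bullet(X^*-\bar X)=C\bullet(X^*-\bar X)\le0.$$

Thus $\bar X$ is optimal for SDP, and $X^*$ also minimizes $\bar S\bullet Y$ over $K$.

Because $I\bullet X^*<M$, the set $K$ contains $X^*+hh^T$ for all small $h$, which gives $\bar S\succeq0$. It also contains $0$, which gives $\bar S\bullet X^*\le0$. So $(\bar y,\bar S)$ is feasible for DSDP, and $b^T\bar y=C\bullet X^*-\bar S\bullet X^*\ge C\bullet X^*$. By weak duality, it is optimal.

(ii) We argue as in [4]. By (2), the sequence $\sigma_k\mathcal A^*(\mathcal A(X^k)-b)$ is bounded, so $\mathcal A^*(\mathcal A(X^k)-b)\to0$. The vectors $\mathcal A(X^k)-b$ lie in $\operatorname{Im}\mathcal A$, on which $\mathcal A^*$ is injective, so they tend to zero. □

## References

1. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete and Computational Geometry, **13**, 189–202 (1995)
2. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Communications on Pure and Applied Mathematics, **73**, 581–608 (2020)
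3. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Mathematical Programming, **95**, 329–357 (2003)
4. Burer, S., Monteiro, R.D.C.: Local minima and convergence in low-rank semidefinite programming. Mathematical Programming, **103**, 427–444 (2005)
5. Cifuentes, D.: On the Burer–Monteiro method for general semidefinite programs. arXiv:1904.07147 (2019)
6. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. Proceedings of the 30th International Conference on Machine Learning (2013)
7. Journée, M., Bach, F., Absil, P.-A., Sepulchre, R.: Low-rank optimization on the cone of positive semidefinite matrices. SIAM Journal on Optimization, **20**, 2327–2351 (2010)
8. Monteiro, R.D.C., Sujanani, A., Cifuentes, D.: A low-rank augmented Lagrangian method for large-scale semidefinite programming based on a hybrid convex-nonconvex approach. arXiv:2401.12490 (2024)
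9. O'Carroll, L., Srinivas, V., Vijayaraghavan, A.: The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. arXiv:2211.12389 (2022)
10. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Mathematics of Operations Research, **23**, 339–358 (1998)
11. Ramana, M., Goldman, A.J.: Some geometric results in semidefinite programming. Journal of Global Optimization, **7**, 33–50 (1995)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, NJ, 1970.
13. Zhou, F., Low, S.H.: Conditions for exact convex relaxation and no spurious local optima. arXiv:2102.11946 (2021)
14. Ziegler, G.M.: Lectures on Polytopes. Springer-Verlag, New York, 1995.
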